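# Fault Detection and Isolation of Two-Dimensional (2D) Systems: An Exact Geometric Condition and the Worst-Case Filter Order up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fault detection and isolation (FDI) for noise-free, linear, shift-invariant 2D systems given by the Fornasini–Marchesini model II (FMII). The plant has $n$ states, $m$ inputs and $p$ scalar faults, of which $\ell$ are to be isolated. The detection filter may be any stable FMII system. Each residual must be decoupled from the inputs and the other faults, and must respond to every nonzero signal of its own fault that is supported in the first quadrant. We give a necessary and sufficient condition for solvability, stability included, in terms of unobservability subspaces of $2n+1$ one-dimensional systems. Whenever it holds, we construct a deadbeat solution with at most $n(3\ell+5\log_2(\mu/\ell)+16)$ states, where $\mu=\min\{n,m+p\}$. For $\mu\ge2$ and $\ell\le\min\{n,p\}$ this is optimal in the worst case, among all stable FMII filters, up to an absolute constant factor. In particular, for two faults and an unrestricted number of inputs, the worst-case filter order is $\Theta(n\log n)$.

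**Index Terms:** 2D systems, Fornasini–Marchesini model, fault detection and isolation, unobservability subspaces, deadbeat filters, filter order.

## I. Introduction

Two-dimensional state-space models describe repetitive processes and discretized hyperbolic partial differential equations. To diagnose faults in such systems, one needs to know whether a stable residual generator exists and how large it must be. For one-dimensional (1D) systems, the geometric approach of Massoumnia, Verghese and Willsky [1] answers both questions. A scalar fault can be isolated exactly when its signature lies outside the smallest unobservability subspace containing the other signatures. An observer with at most $n$ states then isolates it.

Baniamerian, Meskin and Khorasani [2] carried this approach over to FMII models, and later to more dimensions [3]. Their main result [2, Theorem 4] treats two faults, with signatures $L_k^1,L_k^2$. It characterizes decoupling by static output injection through the condition

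$$\operatorname{span}\{L_1^1,L_1^2\}\not\subseteq\mathcal S_1^*,\tag{1}$$

where $\mathcal S_1^*$ is the smallest 2D unobservability subspace containing $L_2^1$ and $L_2^2$. Stability is a separate step, for which [2, Corollaries 2–4] offer sufficient conditions. A related geometric treatment, for a narrower class of filters, is given in [4].

A second line of work is algebraic. Parity relations for 2D systems go back to Fornasini and Marchesini [5]. Bisiacco and Valcher [6], [7] obtained necessary and sufficient conditions for deadbeat reconstruction of the fault signals, which is a stronger requirement than isolation. Later contributions include joint state and fault observers [8] and a parity-based statistical analysis of diagnosability [9]. To our knowledge, the filter order that 2D fault isolation requires in the worst case has not been determined.

The main contributions of this paper are as follows. They refer to the FDI problem of Definition 1, in which sensitivity is required for faults supported in a quadrant.

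1. Condition (1) and the additional stability hypotheses are replaced by one finite geometric test. It is necessary and sufficient over all stable FMII filters, for any number of faults (Theorem 1). By contrast, (1) is neither necessary nor sufficient for this problem (Section IV-C).
2. Every solvable instance has a deadbeat solution of order $O(n(\ell+\log\mu))$ (Theorem 1). No stability, observability or genericity assumption is placed on the plant.
3. This order is optimal in the worst case, up to a constant factor (Theorem 2 and Corollary 2). There are two-fault plants for which every stable solution has more than $n(\ln n-\frac12)$ states.
4. Under a nondegeneracy condition at zero frequency, at most three times the same bound suffices to recover the exact value of locally constant faults (Corollary 1).

Theorem 1 also contains a rank condition. It is the familiar 1D criterion [10] read in two variables, and its equivalence with solvability is a routine use of parity relations, for which we claim no novelty. The substance of the paper is the pair of matching order bounds.

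Section II formulates the problem. Section III develops the three tools behind the results. Section IV proves the results and compares them with earlier methods, and Section V concludes.

**Notation:** We write $z=(z_1,z_2)$. The space of real polynomials in $z$ of total degree at most $t$ is $\mathcal P_t$, so $\dim\mathcal P_t=\binom{t+2}{2}$. The degree of a matrix is the largest degree of an entry. Ranks and spans of rational matrices are taken over the field of rational functions. Put $\chi(b)=\sum_{i=2}^b1/i$. Then $\chi(b)>\ln b-\frac12$. Also $\chi(b)\ge\frac12\log_2b$, because $\frac1i\ge\frac12\log_2\frac{i}{i-1}$ for $i\ge2$.

## II. Preliminary Results

### A. Discrete-Time 2D Systems

Signals are defined on the half-plane $\{(i,j)\in\mathbb Z^2:i+j\ge0\}$. The variables $z_1,z_2$ act as backward shifts: $(z_1x)(i,j)=x(i-1,j)$ and $(z_2x)(i,j)=x(i,j-1)$. The faulty FMII model of [2] is

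$$x=A(z)x+B(z)u+L(z)f,\qquad y=Cx,\tag{2}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $f\in\mathbb R^p$. Here $A(z)=z_1A_1+z_2A_2$ and $B(z)=z_1B_1+z_2B_2$, and the $k$th column of $L(z)$ is $z_1L_k^1+z_2L_k^2$. The state equation holds for $i+j\ge1$, and the initial condition is given on $i+j=0$. The transfer matrices are

$$G_u=C(I-A(z))^{-1}B(z),\qquad G=[G_1,\dots,G_p]=C(I-A(z))^{-1}L(z).$$

A signal supported in the quadrant $i,j\ge0$ is identified with its generating power series. For such signals and zero initial conditions, transfer matrices act by multiplication.

### B. The FDI Problem

As in [2], a detection filter has the form

$$\omega=F(z)\omega+E(z)y+K(z)u,\qquad r=M\omega-Hy,\tag{3}$$

where $F(z)=z_1F_1+z_2F_2$, and similarly for $E$ and $K$. Its *order* is the dimension $\nu$ of $\omega$. It is *stable* if $\det(I-F(z))\ne0$ for $|z_1|,|z_2|\le1$ (see [11]). It is *deadbeat* if $F(z)^h=0$ for some $h$. In that case $\det(I-F(z))=1$, so the filter is stable.

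**Definition 1.** Let $1\le\ell\le p$. A stable filter (3) with outputs $r_1,\dots,r_\ell$ *solves the FDI problem for* $f_1,\dots,f_\ell$ if the following hold for each $k\le\ell$.

- (a) If $f_k=0$, then $r_k(i,j)\to0$ as $i+j\to\infty$, for all inputs, all other faults and all bounded initial conditions.
- (b) If the inputs, the other faults and the initial conditions vanish, and $f_k\neq0$ is supported in the quadrant, then $r_k\ne0$.

**Remark 1.** The setting of [2] is $\ell=p=2$. Some restriction on the support is needed in (b): when $y=(z_1-z_2)f$, a fault that is constant on the whole half-plane is invisible. A bank of filters counts as one filter, whose order is the sum of their orders. Vector residuals give nothing more, since one can retain a single component with nonzero transfer function from $f_k$.

**Lemma 1.** *If a filter with transfer matrix $[Q_y,Q_u]$ satisfies (a) and (b), then*

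$$Q_u=-Q_yG_u,\qquad Q_yG=[\operatorname{diag}(\psi_1,\dots,\psi_\ell),\,0],\qquad \psi_k\ne0.\tag{4}$$

**Proof:** Suppose that an input, or a fault other than $f_k$, reaches $r_k$ through a nonzero transfer function $a/b$, with $a,b$ polynomials. Apply the quadrant signal $b/(1-2z_1)^N$ with $N>\deg a$. The response $a/(1-2z_1)^N$ has poles in the open unit bidisk, so its coefficients are unbounded. This contradicts (a). Finally, (b) gives $\psi_k\ne0$. ∎

### C. Deadbeat Realizations

A *realization* of order $\nu$ is an expression $T=T_0+M(I-F(z))^{-1}E(z)$, where $T_0,M$ are constant, $F,E$ are homogeneous of degree one, and $F$ is $\nu\times\nu$. The next lemma collects standard facts. The construction in (ii) is the state-space form of [12, Example 5.1].

**Lemma 2.**

- *(i) If $T$ has a realization of order $\nu$, then every minor of $T$, multiplied by $\det(I-F(z))$, belongs to $\mathcal P_\nu$.*
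- *(ii) An $a\times b$ polynomial matrix of degree at most $t$ has a realization of order $(a+b)t$ with $F^{2t}=0$. If $t=1$, it also has one of order $a$ with $F=0$.*
- *(iii) In a cascade of realizations the orders add. If the factors satisfy $F^{h}=0$ and $F^{h'}=0$, respectively, the cascade satisfies $F^{h+h'}=0$.*
- *(iv) If $T$ has a realization of order $\nu$ with $I-F_1$ invertible, then it also has one of order $\nu$ in the variables $w_1=1-z_1$, $w_2=z_2$.*

**Proof:** (i) Submatrices of $T$ have realizations with the same $F$, so we may assume that $T$ is square. Then

$$\det(I-F)\det T=\det\begin{bmatrix}I-F&E\\-M&T_0\end{bmatrix}.$$

The first $\nu$ rows on the right have degree at most one, and the others are constant.

(ii) Write the matrix as $\sum P_{ij}z_1^iz_2^j$ and call its input $\xi_0$. Put $\eta_{t+1}=0$ and use the states

$$\xi_j=z_2\xi_{j-1},\qquad \eta_i=z_1\Big(\eta_{i+1}+\sum_{h=0}^tP_{ih}\xi_h\Big),\qquad 1\le i,j\le t.$$

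The output is $\eta_1+\sum_hP_{0h}\xi_h$. In the order $\xi_1,\dots,\xi_t,\eta_t,\dots,\eta_1$, the matrix $F$ is strictly block triangular. For $t=1$, the state $(z_1P_{10}+z_2P_{01})\xi_0$ suffices.

(iii) The state matrix of the cascade is block triangular, with the two state matrices on its diagonal.

(iv) Put $\Delta=(I-F_1)^{-1}$, $\tilde F=\Delta(w_2F_2-w_1F_1)$ and $\tilde E=\Delta(w_2E_2-w_1E_1)$. Then

$$(I-F(z))^{-1}E(z)=(I-\tilde F)^{-1}(\Delta E_1+\tilde E)=\Delta E_1+(I-\tilde F)^{-1}(\tilde F\Delta E_1+\tilde E),$$

which has the required form. ∎

## III. Subspaces and Factorizations for 2D FMII Models

### A. Unobservability Subspaces Along Lines

For $\tau\in\mathbb R$, put $A_\tau=A_1+\tau A_2$ and $L_{k,\tau}=L_k^1+\tau L_k^2$. On the line $z=(s,\tau s)$ the plant becomes a 1D system:

$$G_k(s,\tau s)=C(I-sA_\tau)^{-1}sL_{k,\tau}.$$

An *unobservability subspace* of $(C,A_\tau)$ is the unobservable subspace of a pair $(HC,A_\tau+DC)$. Let $\mathcal S_k^*(\tau)$ be the smallest one containing $\mathcal L=\operatorname{span}\{L_{j,\tau}:j\ne k\}$. It is computed by the standard algorithm [1], [13]

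$$\begin{aligned}\mathcal W^0&=\mathcal L,&\mathcal W^{h+1}&=\mathcal L+A_\tau(\mathcal W^h\cap\ker C),\\ \mathcal Z^0&=\mathbb R^n,&\mathcal Z^{h+1}&=\mathcal W^n+(A_\tau^{-1}\mathcal Z^h\cap\ker C),\end{aligned}\tag{5}$$

where $A_\tau^{-1}$ denotes inverse image. One has $\mathcal Z^h=\mathcal S_k^*(\tau)$ for $h\ge n$.

**Lemma 3.** *Fix $2n+1$ distinct real values of $\tau$. The column $G_k$ lies outside the span of the other columns of $G$ if and only if $L_{k,\tau}\notin\mathcal S_k^*(\tau)$ for at least $n+1$ of these values.*

**Proof:** Let $G'$ be $G$ with its $k$th column removed. We first recall, with a short proof, the 1D equivalence that underlies [1]:

$$L_{k,\tau}\notin\mathcal S_k^*(\tau)\iff\operatorname{rank}G(s,\tau s)>\operatorname{rank}G'(s,\tau s).\tag{6}$$

Let $H,D$ define $\mathcal S_k^*(\tau)$, and put $\hat A=A_\tau+DC$. For every $j$,

$$H\big[I+sC(I-s\hat A)^{-1}D\big]G_j(s,\tau s)=HC(I-s\hat A)^{-1}sL_{j,\tau}.$$

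The right side vanishes exactly when $L_{j,\tau}\in\mathcal S_k^*(\tau)$. This proves the forward implication.

Conversely, choose a polynomial row $w(s)$ that annihilates $G'(s,\tau s)$ but not $G_k(s,\tau s)$. Expand $wC(I-sA_\tau)^{-1}=\sum v_is^i$. All $v_i$ vanish on $\mathcal L$. On $\ker C$ we have $v_0=0$ and $v_{i+1}=v_iA_\tau$. By induction in (5), all $v_i$ vanish on $\mathcal W^n$, and $v_0,\dots,v_{h-1}$ vanish on $\mathcal Z^h$. Thus all $v_i$ vanish on $\mathcal S_k^*(\tau)$, while some $v_iL_{k,\tau}$ is nonzero. This proves (6).

By Lemma 2(i), a nonzero minor of $G$ vanishes identically on at most $n$ lines through the origin. Hence each of $G$ and $G'$ keeps its rank on at least $n+1$ of the chosen lines. Restriction to a line never increases rank.

If $\operatorname{rank}G>\operatorname{rank}G'$, the inequality in (6) holds wherever $G$ keeps its rank. If the two ranks are equal, it fails wherever $G'$ keeps its rank, so it holds at most $n$ times. ∎

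### B. Factorization of Parity Vectors

A residual can be multiplied by a nonzero polynomial without losing (4). The next lemma uses this freedom to express all $n$ columns of a matrix of parity vectors through a few combinations of them, with coefficients of low degree. The perturbation step is the classical argument of Flanders [14].

**Lemma 4.** *Let $\Phi\in\mathcal P_1^{n\times(n-\ell)}$ have full column rank, and let $V$ be an $\ell\times n$ polynomial matrix with $V\Phi=0$. Suppose that the integers $a$ and $t\ge0$ satisfy*

$$(a-\ell)(t+2)>2(n-\ell).\tag{7}$$

*Then there are $R\in\mathbb R^{n\times a}$, a nonzero $\phi\in\mathcal P_t$ and $\Gamma\in\mathcal P_t^{a\times n}$ such that*

$$\phi V=VR\,\Gamma.\tag{8}$$

**Proof:** Consider the real vector space $\mathcal Y=V\mathcal P_t^n$. The kernel of $V$ on $\mathcal P_t^n$ contains $\Phi\mathcal P_{t-1}^{n-\ell}$, and $\Phi$ is injective. Hence, by (7),

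$$\dim\mathcal Y\le n\binom{t+2}2-(n-\ell)\binom{t+1}2=\ell\binom{t+2}2+(n-\ell)(t+1)<a\binom{t+2}2.$$

So for every $R$, the map $\Lambda_R:\mathcal P_t^a\to\mathcal Y$, $v\mapsto VRv$, has a nonzero kernel. Choose $R$ to maximize the rank of $\Lambda_R$, and take $0\ne v\in\ker\Lambda_R$.

We claim that $\Lambda_{R'}v\in\operatorname{im}\Lambda_R$ for every $R'$. Suppose not, and let $\Lambda_Rv^1,\dots,\Lambda_Rv^h$ be a basis of $\operatorname{im}\Lambda_R$. For small $\varepsilon\ne0$, the $h+1$ vectors

$$\Lambda_{R+\varepsilon R'}v^1,\ \dots,\ \Lambda_{R+\varepsilon R'}v^h,\qquad \varepsilon^{-1}\Lambda_{R+\varepsilon R'}v=\Lambda_{R'}v$$

are independent. This contradicts maximality.

Let $\phi$ be any nonzero entry of $v$, say the $j$th. With $R'=e_ie_j^{\mathrm T}$, the claim gives $\phi Ve_i=VR\gamma_i$ for some $\gamma_i\in\mathcal P_t^a$. Set $\Gamma=[\gamma_1,\dots,\gamma_n]$. ∎

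**Remark 2.** The maximizing matrices $R$ form a nonempty Zariski-open set, so almost every $R$ works. Once $R$ is chosen, $\phi$ and $\Gamma$ are found by solving linear equations over $\mathbb R$.

### C. Reachable Subspaces and a Bound on the Order

We use the following properties of minimal bases [15]. Every $\beta$-dimensional subspace of $\mathbb R(\tau)^{1\times b}$ is the row space of a $\beta\times b$ polynomial matrix $Y$ such that

- $Y$ has a polynomial right inverse, and
- some $\beta\times\beta$ minor of $Y$ has degree equal to the sum of the row degrees of $Y$.

A harmonic sum like the one below occurs in lower bounds for rectilinear Steiner arborescences [16], which correspond to filters built as trees of delays. Here the realization is arbitrary, and so is the rational multiplier.

**Lemma 5.** *Let $\kappa\ge1$, $b\ge2$ and $d=\kappa(b-1)$. Suppose that the row $T$ has a realization of order $\nu$ and is a nonzero rational multiple of*

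$$\big(1,\ (z_2/z_1)^\kappa,\ \dots,\ (z_2/z_1)^{\kappa(b-1)}\big).$$

*Then the Taylor series of $T$ has no term of degree less than $d$, and $\nu\ge\kappa b\,\chi(b)$.*

**Proof:** Each homogeneous component of the series inherits the relations $z_1^\kappa T^{(i+1)}=z_2^\kappa T^{(i)}$ between consecutive entries. Let $N$ be the degree of the first nonzero component. Its first entry is nonzero and divisible by $z_1^d$, so $N\ge d$.

From now on write $F=F_1+\tau F_2$, $E=E_1+\tau E_2$ and $\theta=(1,\tau^\kappa,\dots,\tau^d)$, with $\tau$ an indeterminate. Then

$$MF^{i}E=0\quad(0\le i\le N-2),\qquad MF^{N-1}E=g(\tau)\theta,\quad g\ne0.\tag{9}$$

Over $\mathbb R(\tau)$, define $\mathcal R_0=0$ and, for $1\le j\le d$,

$$\mathcal R_j=\operatorname{im}[E,FE,\dots,F^{j-1}E],\qquad\mathcal N_j=\{\xi:F^{j-1}E\xi\in\mathcal R_{j-1}\}.$$

The codimension of $\mathcal N_j$ is $\beta_j=\dim\mathcal R_j-\dim\mathcal R_{j-1}$, and $\sum_j\beta_j\le\nu$. By (9), $MF^{N-j}$ annihilates $\mathcal R_{j-1}$. Applying it to $F^{j-1}E\xi$ shows that $\mathcal N_j\subseteq\ker\theta$.

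Let $Y_j$ be a minimal basis of the annihilator of $\mathcal N_j$, and let $\epsilon_j$ be the sum of its $\beta_j$ row degrees. The row $\theta$ is injective on the $\kappa b$-dimensional real space of polynomial vectors of degree less than $\kappa$. Since $\ker Y_j\subseteq\ker\theta$, so is $Y_j$. A row of degree $e$ maps that space into one of dimension $e+\kappa$. Hence

$$\kappa b\le\epsilon_j+\kappa\beta_j.\tag{10}$$

Next, let $Z_j$ be a polynomial right inverse of $Y_j$. Let $X_j$ be a constant column selector with $\deg\det(Y_jX_j)=\epsilon_j$. For $J\le d$, form

$$\mathbf X=[EX_1,FEX_2,\dots,F^{J-1}EX_J],\qquad\mathbf Z=[EZ_1,FEZ_2,\dots,F^{J-1}EZ_J].$$

The image of $Z_j$ is a complement of $\mathcal N_j$. By induction, the columns of the first $j$ blocks of $\mathbf Z$ form a basis of $\mathcal R_j$. The columns of $X_j-Z_jY_jX_j$ lie in $\mathcal N_j$. Therefore $\mathbf X=\mathbf ZU$, where $U$ is rational and block upper triangular, with diagonal blocks $Y_jX_j$.

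Choose a nonzero maximal minor of $\mathbf Z$. It is a polynomial, and the corresponding minor of $\mathbf X$ is its product with $\prod_{j\le J}\det(Y_jX_j)$. The $j$th block of $\mathbf X$ has $\beta_j$ columns of degree at most $j$. Comparing degrees gives

$$\sum_{j\le J}\epsilon_j\le\sum_{j\le J}j\beta_j.\tag{11}$$

By (10) and (11), $S_J=\sum_{j\le J}[(j+\kappa)\beta_j-\kappa b]$ is nonnegative for every $J\le d$. Summation by parts yields

$$\sum_{j=1}^d\Big(\beta_j-\frac{\kappa b}{j+\kappa}\Big)=\frac{S_d}{d+\kappa}+\sum_{J=1}^{d-1}\frac{S_J}{(J+\kappa)(J+\kappa+1)}\ge0.$$

Thus $\nu\ge\kappa b\sum_{i=\kappa+1}^{\kappa b}1/i$. Grouping the terms in blocks of length $\kappa$ shows that the last sum is at least $\chi(b)$. ∎

## IV. Necessary and Sufficient Conditions for Solvability and the Filter Order

### A. Main Results

**Theorem 1.** *Consider the system (2). Let $1\le\ell\le p$ and $\mu=\min\{n,m+p\}$, and fix $2n+1$ distinct real values of $\tau$. The following statements are equivalent.*

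- *(i) The FDI problem of Definition 1 for $f_1,\dots,f_\ell$ is solvable.*
- *(ii) $\operatorname{rank}G=\ell+\operatorname{rank}[G_{\ell+1},\dots,G_p]$.*
- *(iii) For each $k\le\ell$, one has $L_k^1+\tau L_k^2\notin\mathcal S_k^*(\tau)$ for at least $n+1$ of the chosen values.*
- *(iv) The problem is solved by a deadbeat filter of order*

$$\nu\le n\Big(3\ell+5\log_2\frac\mu\ell+16\Big).\tag{12}$$

*The filter in (iv) can be chosen so that, for all inputs, faults and initial conditions,*

$$r_k(i,j)=(\psi(z)f_k)(i,j)\qquad(k\le\ell,\ \ i+j\ge8n),\tag{13}$$

*where $\psi$ is a nonzero polynomial of degree less than $4n$.*

**Proof:** Statement (ii) says that each $G_k$ with $k\le\ell$ lies outside the span of the other columns. So (i) implies (ii) by Lemma 1, and (ii) is equivalent to (iii) by Lemma 3. Clearly (iv) implies (i). We assume (ii) and construct the filter.

*Step 1: parity vectors.* Let $\rho=\operatorname{rank}G$, so that $\ell\le\rho\le\mu$. Choose a nonsingular $\rho\times\rho$ submatrix of $G$. By (ii), its columns include the first $\ell$, and its other $\rho-\ell$ columns index a basis of $\operatorname{span}\{G_{\ell+1},\dots,G_p\}$. Renumber the faults so that the chosen columns are the first $\rho$.

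Let $\bar C$ and $\bar L(z)$ consist of the chosen rows of $C$ and columns of $L(z)$. The matrix $\bar C$ has full row rank. Let $\bar C^+$ be a right inverse, and let the columns of $W$ be a basis of $\ker\bar C$. The $n\times n$ matrix

$$\Xi=[\bar L(z),\ (I-A(z))W]\tag{14}$$

is nonsingular. Indeed, if $\bar L\alpha+(I-A)W\beta=0$, then multiplication by $\bar C(I-A)^{-1}$ gives $\alpha=0$, and so $\beta=0$.

Put $\delta=\det\Xi$. Let $V$ be the first $\ell$ rows of $\operatorname{adj}\Xi$, and let $\Phi$ be the last $n-\ell$ columns of $\Xi$. Then $\deg V\le n-1$ and $V\Xi=\delta[I_\ell,0]$. In particular, $V\Phi=0$.

Since $V(I-A)W=0$, we have

$$V(I-A)=V(I-A)\bar C^+\bar C.\tag{15}$$

Thus $VL=V(I-A)\bar C^+\,\bar C(I-A)^{-1}L$, so the columns of $VL$ satisfy every linear relation among the columns of $G$. Columns $\ell+1,\dots,\rho$ of $VL$ vanish, and therefore

$$VL=\delta[I_\ell,0].\tag{16}$$

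Define $\Omega=[(I-A(z))\bar C^+,\ -B(z)]$. It has degree at most one and size $n\times(\rho+m)$.

*Step 2: factorization.* Let $J$ be the largest integer with $4^J\ell\le\mu$. For $0\le j\le J$, put

$$c_j=4^j\ell,\qquad a_j=\ell+c_j,\qquad t_j=\lfloor2n/c_j\rfloor-1.\tag{17}$$

Then $t_j\ge1$ and $c_j(t_j+2)>2n$. Lemma 4 gives $\phi_jV=VR_j\Gamma_j$, where $R_j$ has $a_j$ columns and $\phi_j,\Gamma_j$ have degree at most $t_j$. With $\phi=\phi_0\cdots\phi_J$, applying these identities in turn gives

$$Q:=\phi V\Omega=(VR_0)(\Gamma_0R_1)\cdots(\Gamma_{J-1}R_J)(\Gamma_J\Omega).\tag{18}$$

The sizes of the factors grow geometrically while their degrees fall. A similar balance of size and degree is used in univariate nullspace algorithms [17].

*Step 3: realization.* Realize each factor by Lemma 2(ii). The first is $\ell\times2\ell$ and needs at most $3\ell n$ states. The factor $\Gamma_jR_{j+1}$ needs $(2\ell+5c_j)t_j$.

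If $m+p\le n$, the last factor has at most $\mu$ columns, and we realize it directly. Otherwise $\mu=n$, and we realize $\Gamma_J$ and $\Omega$ separately, using $(a_J+n)t_J+n$ states. In both cases it needs at most

$$(a_J+\mu)(t_J+1)\le(2\ell+5c_J)(t_J+1)$$

states, because $\mu<4c_J$. The cascade is therefore deadbeat, of order at most

$$3\ell n+\sum_{j=0}^J(2\ell+5c_j)\frac{2n}{c_j}\le3\ell n+\frac{16}3n+10n(J+1).$$

Since $J\le\frac12\log_2(\mu/\ell)$, this proves (12).

*Step 4: the residuals.* Drive the cascade by $u$ and the selected outputs $\bar y=\bar Cx$. It has no direct feedthrough from $u$, because $B(0)=0$. So it has the form (3).

Put $h=n+\sum_jt_j<4n$. By Lemma 2(ii) and (iii), $F(z)^{2h}=0$. Hence the initial condition of the filter has no effect for $i+j\ge2h$. Since $\deg(\phi V)\le h-1$, the state equation (2) holds at all the shifted points involved. By (15) and (16),

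$$r=\phi V\big[(I-A)x-Bu\big]=\phi VLf=\phi\delta\,(f_1,\dots,f_\ell)^{\mathrm T}.$$

This is (13), with $\psi=\phi\delta\ne0$ of degree at most $h$, and it implies (a). Under the hypotheses of (b), $r_k=\psi f_k$ as power series. Power series form an integral domain, so (b) holds. ∎

The polynomial $\phi$ could vanish at zero frequency, and the response to a constant fault would then die out. This can be avoided when the plant is nondegenerate there.

**Corollary 1.** *Suppose that the conditions of Theorem 1 hold, that $I-A_1-A_2$ is invertible, and that $\operatorname{rank}G(1,1)=\operatorname{rank}G$. Then there is a deadbeat solution, of order at most three times the right side of (12), with the following property. If $k\le\ell$, $i+j\ge24n$ and $f_k$ is constant on $\{(i-a,j-b):a,b\ge0,\ a+b<12n\}$, then $r_k(i,j)=f_k(i,j)$.*

**Proof:** In Step 1, choose a submatrix of $G$ that is nonsingular at $(1,1)$. The argument after (14) shows that $\Xi(1,1)$ is nonsingular. Thus $\delta(1,1)\ne0$ and $\Phi(1,1)$ has full column rank.

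In Step 2, use Lemma 6 of the Appendix in place of Lemma 4. This replaces $t_j$ by $3t_j$ and ensures $\phi_j(1,1)\ne0$. The bounds on the order, on $\deg\psi$ and on the transient at most triple. Finally, scale the output so that $\psi(1,1)=1$. ∎

Table I summarizes the design.

**Table I. Procedure for isolating $f_1,\dots,f_\ell$.**

| Step | Operation |
|---|---|
| 1 | For each $k\le\ell$, run (5) at $\tau=0,1,\dots,2n$. If Theorem 1(iii) fails, no filter (3) solves the problem. |
| 2 | Select $\bar C$ and $\bar L$, and form $\Xi$, $V$ and $\Omega$. |
| 3 | For each pair $(a_j,t_j)$ in (17), draw a generic $R_j$ and solve (8). |
| 4 | Realize the factors of (18) by Lemma 2 and connect them in cascade. |

### B. Optimality of the Filter Order

**Theorem 2.** *Let $\kappa\ge1$. In each of the following plants, the FDI problem for all the faults is solvable.*

*(i) For $p\ge2$, there is a plant of order $(2\kappa-1)p$, with no inputs, whose transfer relations are*

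$$y_i=z_1^\kappa f_i-z_2^\kappa f_{i+1}\qquad(1\le i\le p,\ \ f_{p+1}=f_1).\tag{19}$$

*Every solution for $f_1,\dots,f_\ell$ has order at least $\max\{\kappa p\,\chi(p),\ \kappa\ell(p-1)\}$.*

*(ii) For $m,\ell\ge1$, there is a plant of order $\kappa m+\ell-1$, with $m$ inputs and $\ell$ faults, whose transfer relations are*

$$y_1=\sigma f_1+\sum_{a=1}^m\sigma^{\kappa a}u_a,\qquad y_k=z_1f_k\quad(2\le k\le\ell),\qquad\sigma=\frac{z_2}{1-z_1}.\tag{20}$$

*Every solution, even for $f_1$ alone, has order at least $\kappa(m+1)\chi(m+1)$.*

**Proof:** (i) Take as states $y$ and the vectors $z_1^jf$ and $z_2^jf$ for $1\le j<\kappa$. Since $\det G=z_1^{\kappa p}-z_2^{\kappa p}\ne0$, the problem is solvable by Theorem 1.

Consider a solution of order $\nu$. By (4), the first row $(q_1,\dots,q_p)$ of $Q_y$ is nonzero and satisfies $z_1^\kappa q_{i+1}=z_2^\kappa q_i$ for $i<p$. Lemma 5 gives $\nu\ge\kappa p\chi(p)$.

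After a cyclic permutation of its entries, Lemma 5 applies to every row of $Q_y$. So no entry has a term of degree below $\kappa(p-1)$. By (4), $Q_y$ has a nonzero $\ell\times\ell$ minor, and this minor has no term of degree below $\kappa\ell(p-1)$. Lemma 2(i) gives $\nu\ge\kappa\ell(p-1)$.

(ii) Take as states $y_2,\dots,y_\ell$ and the chain

$$x_i=z_1x_i+z_2(x_{i+1}+g_i),\qquad1\le i\le\kappa m,\qquad x_{\kappa m+1}=0.$$

Here $(g_i)_i=f_1e_1+\sum_au_ae_{\kappa a}$ and $y_1=x_1$. This realizes (20). The matrix $G$ is diagonal and nonsingular, so the problem is solvable.

By (4), the transfer row of any solution from $(y_1,-u_1,\dots,-u_m)$ to $r_1$ is a nonzero multiple of $(1,\sigma^\kappa,\dots,\sigma^{\kappa m})$. Stability makes $I-F_1$ invertible. By Lemma 2(iv), this row has a realization of order $\nu$ in the variables $w$, in which $\sigma=w_2/w_1$. Apply Lemma 5 with $b=m+1$. ∎

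Consider all plants with at most $n$ states, at most $m$ inputs and at most $p$ faults for which the FDI problem for $f_1,\dots,f_\ell$ is solvable. The number of outputs is unrestricted. Let $\nu^*$ be the maximum, over these plants, of the least order of a solution.

**Corollary 2.** *If $1\le\ell\le\min\{n,p\}$ and $\mu=\min\{n,m+p\}\ge2$, then*

$$\frac1{29}\,n(\ell+\log_2\mu)\ \le\ \nu^*\ \le\ n\Big(3\ell+5\log_2\frac\mu\ell+16\Big).$$

**Proof:** The upper bound is Theorem 1. For the lower bound, put $p'=\min\{n,p\}$ and $m'=\min\{m,n-\ell+1\}$.

If $p'\ge2$, use Theorem 2(i) with $p'$ faults and $\kappa=\lfloor(n/p'+1)/2\rfloor$. Then $(2\kappa-1)p'\le n\le3\kappa p'$. Since $\ell(p'-1)\ge(\ell-1)p'$, we obtain

$$n\log_2p'\le6\nu^*,\qquad n(\ell-1)\le3\nu^*.\tag{21}$$

Both inequalities are trivial if $p'=1$.

If $m'\ge1$, use Theorem 2(ii) with $m'$ inputs and $\kappa=\lfloor(n-\ell+1)/m'\rfloor$. Then $\kappa m'\ge(n-\ell+1)/2$, so

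$$(n-\ell+1)\log_2(m'+1)\le4\nu^*.$$

This is trivial if $m'=0$. As $\log_2(m'+1)\le n$, the second inequality of (21) now gives $n\log_2(m'+1)\le7\nu^*$.

Finally, $\mu\le p'+m'\le p'(m'+1)$, so $n\log_2\mu\le13\nu^*$. Since $\mu\ge2$,

$$n(\ell+\log_2\mu)\le n(\ell-1)+2n\log_2\mu\le29\nu^*.\qquad∎$$

### C. Comparisons with Other Approaches

*1) The geometric condition of [2].* Condition (1) concerns static output injection. It treats the two signatures of a fault as independent directions and does not use the identity $z_1z_2=z_2z_1$. It can therefore differ from solvability in both directions.

To see that it is not necessary, take

$$x_1=z_1(f_1+f_2),\qquad x_2=z_2f_2,\qquad y=x.$$

The signatures of $f_2$ span $\mathbb R^2$, so (1) fails. Nevertheless, $r_1=z_2y_1-z_1y_2=z_1z_2f_1$ and $r_2=y_2$ solve the problem with one state.

To see that it is not sufficient, take

$$x_1=z_2x_2-z_1x_3,\quad x_2=z_1f_1,\quad x_3=z_2f_1,\quad x_4=z_1f_2,\quad y=(x_1,x_4)^{\mathrm T}.$$

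The largest subspace of $\{x_1=0\}$ invariant under $A_1$ and $A_2$ is $\operatorname{span}\{e_4\}$. It contains the signatures of $f_2$ but not those of $f_1$, so (1) holds. Yet $G_1=0$, so no filter can detect $f_1$.

*2) Filters on a quotient of the state space.* The Luenberger-type filter of [2] has at most $n$ states per fault. Take Theorem 2(ii) with $\kappa=1$, $\ell=2$ and $m=n-1$. This two-fault plant is solvable, but isolating $f_1$ requires at least $n\chi(n)>n(\ln n-\frac12)$ states. Since $\chi(4)>1$, filters of order at most $n$ fail for every $n\ge4$. More generally, no design of order $O(n)$ covers all solvable two-fault plants.

*3) Direct parity relations.* Realizing $V\Omega$ by Lemma 2, without (18), gives order $O(n\mu)$. By Corollary 2, this already has the right growth when $\ell$ is comparable to $\mu$. For a fixed number of isolated faults, (18) reduces it to $O(n\log\mu)$. In particular, it reduces $O(n^2)$ to $O(n\log n)$ when $\mu=n$.

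*4) Deadbeat fault reconstruction.* The filters of [6], [7] reproduce the fault, possibly with a delay. This stronger goal can require quadratic order even for one fault. The following plant adapts a standard example from the effective Nullstellensatz (see [18]). For $a\ge1$, put $g=(z_1-1)z_2^a$ and

$$y_1=z_1(z_1-1)^af,\qquad y_2=z_1(1-g)f.$$

It has order $n=2a+1$, with states $z_1^if$ for $1\le i\le a+1$ and $z_2^jz_1(z_1-1)f$ for $1\le j\le a$. Reconstruction is possible, because

$$z_2^{a^2}y_1+(1+g+\dots+g^{a-1})y_2=z_1f.$$

Suppose that a deadbeat filter $(q_1,q_2)$ returns $z_1^\alpha z_2^\beta f$ with $\alpha,\beta\ge0$. On the curve $z_1=1+z_2^{-a}$, the polynomial $q_1$ equals $z_1^{\alpha-1}z_2^{a^2+\beta}$. Letting $z_2\to\infty$ gives $\deg q_1\ge a^2$. By Lemma 2(i), the filter has at least $(n-1)^2/4$ states. In comparison, Theorem 1 detects the fault with at most $19n$ states, and Corollary 1 recovers its locally constant values with at most $57n$.

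## V. Conclusions

For noise-free FMII systems, solvability of the FDI problem of Definition 1 is decided by running the 1D unobservability algorithm along $2n+1$ lines. Stability imposes no further condition, since every solvable instance has a deadbeat solution. For $\mu\ge2$ and $\ell\le\min\{n,p\}$, the worst-case filter order is $\Theta(n(\ell+\log\mu))$. The logarithmic term is absent in one dimension. The best constants, the order in three or more dimensions, and the behavior of the proposed filters under noise are not determined here.

## Appendix: Multipliers That Do Not Vanish at a Given Point

**Lemma 6.** *Under the hypotheses of Lemma 4, let $\zeta\in\mathbb R^2$ be a point at which $\Phi$ has full column rank. Then (8) can be achieved with $\phi(\zeta)\ne0$ and with $\phi,\Gamma$ of degree at most $3t$.*

**Proof:** Choose $R$ so that $\Lambda_R$ has maximal rank and $[\Phi(\zeta),R]$ has rank $n$. Both conditions define nonempty Zariski-open sets, since $a>\ell$. Take $0\ne v\in\ker\Lambda_R$ and divide it by the greatest common divisor of its entries. It stays in the kernel. By the proof of Lemma 4, every real linear combination of the entries of $v$ satisfies (8) for some $\Gamma$ of degree at most $t$. If $v(\zeta)\ne0$, we are done.

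Otherwise, let $\phi_1$ be a nonzero entry. For each irreducible factor of $\phi_1$, the combinations divisible by that factor form a proper subspace. So some combination $\phi_2$ is coprime to $\phi_1$. Both vanish at $\zeta$. Write $\phi_iV=VR\Gamma_i$.

Homogenize $\phi_1,\phi_2$ with a variable $z_0$, and put $\mathcal A=\mathbb R[z_0,z_1,z_2]/(\phi_1,\phi_2)$. Choose a real linear form $\lambda$ that is nonzero at their finitely many common complex projective zeros. Then $\phi_1,\phi_2,\lambda$ is a regular sequence. Hence multiplication by $\lambda$ is injective on $\mathcal A$, and $\mathcal A/\lambda\mathcal A$ vanishes in degrees above $\deg\phi_1+\deg\phi_2-2$. In particular, the graded pieces satisfy $\mathcal A_{e+1}=\lambda\mathcal A_e$ for $e\ge2t-2$.

Let $\Psi$ be the degree-one homogenization of $[\Phi,R]$. By Cramer's rule, $\Psi\Theta=gI$ for a form $g$ with $g(1,\zeta)\ne0$ and a matrix $\Theta$ of forms of degree $\deg g-1$. After multiplying both by a power of $z_0$, we may assume that $e=\deg g-2t\ge0$.

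In $\mathcal A$, write $g=\lambda^e\phi$ and $\Theta=\lambda^e\Theta'$, with $\phi$ and $\Theta'$ homogeneous of degrees $2t$ and $2t-1$. Since $\phi_1$ and $\phi_2$ vanish at $(1,\zeta)$, we have $\phi(1,\zeta)\ne0$. Cancelling $\lambda^e$ in $\mathcal A$ gives

$$\phi I=\Psi\Theta'+\phi_1N_1+\phi_2N_2,\qquad\deg N_i\le2t.$$

Set $z_0=1$ and multiply on the left by $V$. With $\Theta''$ denoting the last $a$ rows of $\Theta'$,

$$\phi V=VR\,(\Theta''+\Gamma_1N_1+\Gamma_2N_2).$$

The matrix in parentheses has degree at most $3t$. ∎
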